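\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\LC}{\mathcal{L}_{\card{\cdot}}}
\newcommand{\LF}{\mathcal{L}_{F}}
\newcommand{\SAT}{\mathit{SAT}_{F}}
\newcommand{\setlog}{$\{log\}$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\isset}{\mathit{set}}
\newcommand{\isint}{\mathit{int}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}

\title{Cardinality Constraints inside Sets of Sets:\\
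One-Variable Filters and a Dichotomy for\\
Rank-Bounded Restricted Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning about a family of sets often involves both the size of the family
and the sizes of its members and of their intersections. In this paper we add
intensional sets to the theory of hereditarily finite hybrid sets with
cardinality and linear integer arithmetic. Their filters may use cardinality
and may be nested at any depth, provided each filter has only its own bound
variable free and uses no compound term containing that variable as an element.
We prove that satisfiability is decidable. We then add restricted universal
quantifiers with several variables, ranging over sets of a stated bounded rank,
whose bodies are positive combinations of lower bounds on the sizes of Venn
regions of these variables. We classify the resulting languages by the regions
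a quantifier may use. Satisfiability is decidable if each quantifier is
confined to one region and its antipode, and undecidable in every other case.
The decidable case expresses intersecting families, families of bounded
diameter and the consistency condition of Byzantine quorum systems, with all
sizes given by variables.
\end{abstract}

\section{Introduction}

Sets of sets are common in formal specifications. A quorum system, for
instance, is a set of sets of processes \cite{MR98}. Its specification may say
how many quorums there are, how large each of them is, and how much any two of
them overlap. A decision procedure for such specifications has to count at two
levels at once, and neither count is bounded in advance.

The Boolean algebra of finite sets with cardinality and linear arithmetic is
decidable \cite{FV59,Zarba02,KNR06}. Cristi\'a and Rossi \cite{CR23} integrated
a decision procedure for it into the Constraint Logic Programming tool \setlog,
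where sets can be nested. In their language $\LC$, however, a member of a set
can be measured only if some term names it. One cannot state that all the
members of a set variable have $k$ elements. They propose the cardinality of
intensional sets as a line of future research. Later procedures admit filters
or restricted quantifiers, but do not treat the bound variables as sets
\cite{CR25,MFRTBC25}.

The difficulty is that measuring the members leads out of linear arithmetic.
A family of $k$-element subsets of an $n$-element set has at most $\binom nk$
members. If any two members must share $t$ elements, then finding the largest
possible size is a problem of extremal set theory. A formula can pose many such
problems at once and relate their parameters. Moreover, when sets are untyped,
a family may have to be built from its own members.

In this paper we determine how much of this reasoning can be automated. We
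extend the set and integer operators of $\LC$ in two ways. First, we add
intensional sets whose filters can measure their bound variable, such as
$\{X\in F : 2*\card{X\cap B}>\card{X}\}$. Second, we add restricted universal
quantifiers (RUQ) $(\forall X_1\in F_1,\dots,X_k\in F_k:\chi)$. The body $\chi$
combines, by $\land$ and $\lor$, lower bounds on the sizes of Venn regions of
$X_1,\dots,X_k$. Each RUQ states a bound on the rank of the sets it ranges
over. This is no restriction if the variables have types such as `set of sets
of integers'. Two Venn regions are \emph{antipodal} if every $X_i$ contains one
of them and avoids the other. Our contributions are the following.
\begin{enumerate}
\item[\emph{a)}] Satisfiability is decidable for formulas with cardinality and
nested one-variable filters (Definition~\ref{d:terms}), with no typing or rank
restriction. It remains decidable with rank-bounded RUQ, each of which uses at
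most one region and its antipode (Theorem~\ref{t:dec}).
\item[\emph{b)}] Allowing any other combination of regions makes the language
undecidable, already at rank one (Theorem~\ref{t:dich}).
\item[\emph{c)}] For a single family subject to constraints of the decidable
kind, the largest possible size is either a Presburger-definable function of
the parameters or at least quadratic along some ray (Corollary~\ref{c:gap}).
\end{enumerate}

The procedure does not compute the extremal functions. Either a family is
covered by a few Hamming balls of radius one, and then it can be described by a
few sets, or it can be replaced by a two-dimensional \emph{grid} that satisfies
the same constraints. A grid grows quadratically when all parameters grow
linearly, so it eventually meets any linear demand.

\paragraph{Structure of the paper.}
Section~\ref{s:lang} defines the language and Section~\ref{s:solver} gives the
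organization of the solver. Its two main routines are developed in
Sections~\ref{s:flatten} and~\ref{s:flat}. Section~\ref{s:dec} shows that the
solver is a decision procedure, and Section~\ref{s:undec} completes the
dichotomy. Related work is discussed in Section~\ref{s:related} and open
questions in Section~\ref{s:concl}. Appendix~\ref{app} contains the proof of a
normal form.

\section{$\LF$: a language for families of sets and cardinality}\label{s:lang}

\subsection{Syntax}

The language $\LF$ has \emph{global} variables, which are either set variables
or integer variables, and unsorted \emph{local} variables.

\begin{definition}[Terms and filters]\label{d:terms}
Let $A$ range over set variables, $p$ over integer variables and $b$ over
integer constants. For each local variable $x$, the set terms $S_x$, the
integer terms $T_x$ and the \emph{filters} $\phi_x$ are given by:
\begin{align*}
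S_x &::= \emptyset \mid A \mid x \mid S_x\cup S_x \mid S_x\cap S_x \mid
 S_x\setminus S_x \mid \{y\in S_x:\phi_y\}\\
T_x &::= b \mid p \mid x \mid \card{S_x} \mid T_x+T_x \mid b*T_x\\
\phi_x &::= T_x\le T_x \mid x\in A \mid \isset(x) \mid \isint(x) \mid
 \lnot\phi_x \mid \phi_x\land\phi_x
\end{align*}
where $y$ is any local variable. A term or filter is \emph{global} if no local
variable is free in it.
\end{definition}

Thus the domain of a nested intensional set may mention the enclosing bound
variable, while its filter may not.

Given local variables $X_1,\dots,X_k$, a global set term $B$ and a sign vector
$\eps\in\{+,-\}^k$, we write
\[
B^\eps \;=\; \Bigl(B\cap\bigcap_{\eps_i=+}X_i\Bigr)\setminus
\bigcup_{\eps_i=-}X_i
\]
for the part of $B$ lying in the Venn region $\eps$. The vector $-\eps$ has all
signs reversed.

\begin{definition}[RUQ]\label{d:ruq}
A \emph{bound} is an inequality
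$b_1\card{B_1^{\eps^1}}+\dots+b_l\card{B_l^{\eps^l}}\ge t$, where the $b_i$ are
non-negative constants and $t$ is a global integer term. An \emph{RUQ} is an
expression
\[
(\forall^\rho X_1\in F_1,\dots,X_k\in F_k:\chi)
\]
where $\rho\ge1$ is a constant, the $F_i$ are global set terms, and $\chi$ is
built from bounds by $\land$ and $\lor$. A \emph{pattern} is a subset of
$\{+,-\}^k$ for some $k\ge1$, and the pattern of an RUQ is the set of sign
vectors occurring in $\chi$. A pattern is \emph{antipodal} if it is contained
in $\{\eps,-\eps\}$ for some $\eps$.
\end{definition}

\begin{definition}[Formulas]
An $\LF$ \emph{formula} is built from global filters and RUQ by $\land$ and
$\lor$. It is \emph{antipodal} if the pattern of each of its RUQ is antipodal.
Different RUQ may have different arities and patterns.
\end{definition}

\subsection{Semantics}

The interpretation domain is the least collection containing the integers, an
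infinite supply of atoms, and every finite set of its own elements. Integers
and atoms are not sets and have rank $0$. The rank of a set is one more than
the largest rank of its elements, with $\max\emptyset=0$.

A local variable may denote any object. When used as a set term it reads as
$\emptyset$ if the object is not a set. When used as an integer term it reads
as $0$ if the object is not an integer. The atoms $x\in A$, $\isset(x)$ and
$\isint(x)$ refer to the object itself. An RUQ holds if $\chi$ holds whenever
each $X_i$ is a set of rank at most $\rho$ belonging to $F_i$. The $X_i$ need
not be distinct. The remaining symbols have their usual meaning. A formula is
\emph{satisfiable} if some assignment to its global variables makes it true.

\subsection{Derived constraints}

Inclusion is $\card{S\setminus S'}\le0$, which also gives set equality and
disjointness. The one-variable quantifier $(\forall y\in S:\phi_y)$ is
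$\card{\{y\in S:\lnot\phi_y\}}\le0$. It needs no rank bound and may occur
inside filters. The property `$x$ has rank at most $i$' is the filter $rk_i$,
where $rk_0(x)$ is $\lnot\isset(x)$ and $rk_{i+1}(x)$ is
$(\forall y\in x:rk_i(y))$.

Further global terms are introduced by a fresh set variable $E$ and a defining
conjunct. The singleton $\{e\}$ of a global set term $e$ is defined by
$\card E=1\land(\forall x\in E:\isset(x)\land x=e)$, and similarly for an
integer term. An atom is represented by its singleton. Hence $\LF$ contains
$\LC$, except for its uninterpreted function symbols of positive arity. An
integer interval is defined by its size and by bounds on its elements, as in
\cite{CR23}. The negation of an RUQ is expressed with fresh set variables for
$X_1,\dots,X_k$. So checking an entailment between antipodal formulas reduces
to checking the satisfiability of an antipodal formula.

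Writing RUQ bodies with lower bounds loses no generality. Introduce a set
variable that includes all the members of the domains $F_i$. Any linear
inequality between cardinalities of Boolean combinations of the $X_i$ and
global sets can then be written as a bound, because
$-\card{B^\eps}=\sum_{\delta\ne\eps}\card{B^\delta}-\card B$. Only the choice
of patterns restricts what can be said.

\begin{example}\label{ex:lang}
Let $P$ be a set, and let $F$ and $G$ be families of subsets of $P$. Rank
bounds are omitted.
\begin{enumerate}
\item $(\forall X_1,X_2\in F,X_3\in G:\card{P^{++-}}\ge1)$ says that the
intersection of two quorums in $F$ is never contained in a failure set in $G$
\cite{MR98}.
\item $(\forall X_1,X_2\in F:\card{P^{++}}+\card{P^{--}}\ge\card P-d)$ says
that $F$ has Hamming diameter at most~$d$.
\item\label{i:johnson} The following formula, where $q$ is a variable, is
unsatisfiable:
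\begin{multline*}
(\forall X\in F:\isset(X)\land X\subseteq P\land\card X=q)\land
(\forall X_1,X_2\in F:\card{P^{++}}\ge q-1)\\
{}\land \card F>q+1\land\card F>\card P-q+1 .
\end{multline*}
\item $(\forall X_1,X_2\in F:\card{P^{++}}\ge q\lor\card{P^{+-}}\ge q)$ says
that a family of $q$-element sets is pairwise disjoint.
\end{enumerate}
The first three formulas are antipodal and the last one is not.
\end{example}

\section{$\SAT$: a constraint solving procedure for antipodal
formulas}\label{s:solver}

\subsection{The solver}

The solver $\SAT$ is shown in Algorithm~\ref{alg}. It uses three routines.
The routine \textsf{color} translates a conjunction into a normal form called a
colored system. Then \textsf{flatten} removes the nesting and produces finitely
many flat problems. Finally, \textsf{solve\_flat} decides each flat problem by
successive approximations (Definition~\ref{d:approx}).

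\begin{algorithm}[t]
\begin{algorithmic}[0]
\For{each disjunct $\Psi$ of the disjunctive normal form of $\Phi$}
  \For{each $\Pi\in\textsf{flatten}(\textsf{color}(\Psi))$}
    \State \textbf{if} $\textsf{solve\_flat}(\Pi)$ \textbf{then return} \emph{true}
  \EndFor
\EndFor
\State \textbf{return} \emph{false}
\Statex
\State \textbf{where} $\textsf{solve\_flat}(\Pi)$ \textbf{is}
\For{$N=1,2,\dots$}
  \State \textbf{if} $\Pi$ has no $N$-approximation \textbf{then return} \emph{false}
  \State \textbf{if} $\Pi$ has an exact $N$-approximation \textbf{then return} \emph{true}
\EndFor
\end{algorithmic}
\caption{The solver $\SAT$, applied to an antipodal formula $\Phi$.}\label{alg}
\end{algorithm}

A \emph{Presburger formula} is a first-order formula of linear arithmetic over
$\mathbb Z$. The logic \textsf{BAPA} adds variables for subsets of a finite
universe $U$, the Boolean set operations, cardinality, and quantifiers over
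sets. We use the following published results.
\begin{enumerate}
\item[(P1)] From a \textsf{BAPA} formula with no free set variables one can
compute a Presburger formula, in its free integer variables and $\card U$, that
is equivalent to it for every finite $U$. In particular, \textsf{BAPA} is
decidable \cite{FV59,KNR06}.
\item[(P2)] Every Presburger-definable subset of $\mathbb Z^d$ is a finite
union of sets of the form $a_0+\N a_1+\dots+\N a_l$ \cite{GS66}.
\item[(P3)] From a Presburger formula $\psi(i,v)$ one can compute a Presburger
formula saying that exactly $y$ integers $i$ satisfy $\psi(i,v)$
\cite{Schweikardt05}. The same follows for `at least $y$', by restricting $i$
to an existentially quantified interval.
\end{enumerate}
Vectors are compared coordinatewise, and $e_c$ denotes a unit vector.

\subsection{Flat problems}

Let $D$ be a finite set of \emph{colors}. A \emph{$D$-colored set} is a finite
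set $U$ partitioned into possibly empty classes $U_d$, $d\in D$. The
\emph{profile} of $X\subseteq U$ is $z(X)=(\card{X\cap U_d})_{d\in D}$. For a
tuple $\vec X$ of subsets of $U$, we write $U^\eps(\vec X)$ for its Venn region
$\eps$.

\begin{definition}[Region constraints]
Let $v$ be a tuple of integer variables. A \emph{region constraint} on families
$F_j\subseteq\Pow(U)$ consists of indices $j_1,\dots,j_k$, not necessarily
distinct, a sign vector $\eps\in\{+,-\}^k$, and a Presburger formula
$\chi(\alpha,\beta,v)$. The formula must be \emph{monotone}: it stays true when
$\alpha,\beta\in\N^D$ are increased. The constraint holds if
\[
\chi\bigl(z(U^\eps(\vec X)),\,z(U^{-\eps}(\vec X)),\,v\bigr)
\quad\text{for all }\vec X\in F_{j_1}\times\dots\times F_{j_k}.
\]
\end{definition}

Region constraints are preserved when families are replaced by subfamilies.

\begin{definition}[Flat problems]
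A \emph{flat problem} consists of finite sets $D$ and $J$, a tuple $v$ of
integer variables including $n=(n_d)_{d\in D}$ and $y=(y_j)_{j\in J}$, a
Presburger formula $\theta(v)$ implying $n\ge0$ and $y\ge0$, and finitely many
region constraints with indices in $J$. A \emph{solution} consists of a value
of $v$ satisfying $\theta$, a $D$-colored set $U$ with $z(U)=n$, and pairwise
disjoint families $F_j\subseteq\Pow(U)$ with $\card{F_j}=y_j$ that satisfy the
region constraints.
\end{definition}

Any Presburger condition $\psi(z(X),v)$ on the members $X$ of one family is a
region constraint. Indeed, take $k=1$, $\eps=+$ and the monotone formula
$\exists z\,(z\le\alpha\land n-z\le\beta\land\psi(z,v))$. Here
$\alpha+\beta=n$, so the only possible witness is $z=\alpha$.

\subsection{Colored systems (\textsf{color})}

A set $W$ of objects is \emph{transitive} if each set belonging to $W$ is a
subset of $W$. If $W$ is also colored, then each of its sets has a profile. We
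put $z(x)=0$ when $x$ is not a set. We put $\mathit{val}(x)=x$ when $x$ is an
integer and $\mathit{val}(x)=0$ otherwise.

\begin{definition}[Colored systems]\label{d:system}
A \emph{colored system} consists of:
\begin{itemize}
\item a number $\rho\ge1$ and a finite set $C$ of colors, each with a sort
(integer, atom or set) and a level $\lev(c)\in\{0,\dots,\rho+1\}$ that is
positive exactly for the set colors;
\item a tuple $v$ of integer variables including $n=(n_c)_{c\in C}$, and
Presburger formulas $\theta(v)$ and $\psi_c(i,z,v)$, for $c\in C$;
\item finitely many region constraints over $C$, whose indices are set colors
of level at most $\rho$.
\end{itemize}
Colors of level $\rho+1$ are \emph{high} and the others are \emph{low}. We
require the following.
\begin{enumerate}
\item[(C1)] For each set color $c$, the formula $\psi_c$ implies
$\lev(c)=\min\bigl(\rho+1,\,1+\max\{\lev(d):z_d>0\}\bigr)$.
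\item[(C2)] $C$ is partitioned into \emph{kinds}. The colors of a kind $\kappa$
have the same sort, the same level and the same formula $\psi_\kappa$. The
formulas of two different kinds of the same sort are jointly unsatisfiable.
\end{enumerate}
A \emph{model} consists of a value of $v$ satisfying $\theta$ and a transitive
$C$-colored set $W$ with $z(W)=n$, such that every $x\in W_c$ has the sort of
$c$ and satisfies $\psi_c(\mathit{val}(x),z(x),v)$, and the families
$W_c\subseteq\Pow(W)$ satisfy the region constraints.
\end{definition}

By (C1) and induction on rank, the level of an element $x$ of a model is
$\min(\rho+1,\mathrm{rank}(x))$.

\begin{lemma}[Coloring]\label{l:color}
From a conjunction $\Psi$ of global filters and antipodal RUQ one can compute a
colored system $\mathsf{color}(\Psi)$ that has a model if and only if $\Psi$ is
satisfiable.
\end{lemma}

The color of an object records the set variables to which it belongs and the
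filters it satisfies. The proof is given in Appendix~\ref{app}.

\section{Removing the nesting (\textsf{flatten})}\label{s:flatten}

Sets of low color can be built level by level. Sets of high color may depend on
each other through membership chains of unbounded length. In this section we
show that a bounded number of checkpoints certifies that they can be built.

\subsection{Runs}

Fix a colored system and a value of $v$ with $n\ge0$. Let $H$ be the set of
high colors and let $\kappa(c)$ be the kind of $c$. For a high kind $\kappa$
and $m\in\N^C$, put
\[
f_\kappa(m)=\sum_{\substack{0\le z\le m\\ \psi_\kappa(0,z,v)}}\
\prod_{c\in C}\binom{m_c}{z_c},\qquad
m_\kappa=\sum_{c\in\kappa}m_c,\qquad
s_\kappa(m)=f_\kappa(m)-m_\kappa .
\]
Thus $f_\kappa(m)$ is the number of subsets of a colored set of profile $m$
that satisfy $\psi_\kappa$. We call $s(m)=(s_\kappa(m))_\kappa$ the
\emph{slack}, and write $\one_\kappa$ for the unit vectors of its space.

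A \emph{step} of color $c\in H$ leads from $m$ to $m+e_c$, and is allowed only
if $s_{\kappa(c)}(m)\ge1$. A \emph{run} is a possibly empty sequence of
consecutive steps. We write $m\Rightarrow m'$ if there is a run from $m$ to
$m'$. Let $m^0$ agree with $n$ on the low colors and be zero on $H$. Then
$s(m^0)\ge0$. Since each $f_\kappa$ is non-decreasing, steps preserve $s\ge0$.

Let $\Gamma(m)$ be the set of pairs $(c,\kappa)$, both high, with
$f_\kappa(m+e_c)>f_\kappa(m)$. This inequality says that some subset satisfying
$\psi_\kappa$ contains the added point. Hence
\begin{equation}\label{e:gamma}
(c,\kappa)\in\Gamma(m)\iff
\exists z\,\bigl(0\le z\le m+e_c\land z_c\ge1\land\psi_\kappa(0,z,v)\bigr).
\end{equation}
So $\Gamma(m)$ is Presburger-definable and grows with $m$. In particular,
\begin{equation}\label{e:slack}
u\ge a\ \text{ and }\ (c,\kappa)\in\Gamma(a)\quad\text{imply}\quad
s(u+e_c)\ge s(u)-\one_{\kappa(c)}+\one_\kappa .
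\end{equation}

\begin{lemma}[Cycle insertion]\label{l:cycle}
Suppose that $a\Rightarrow m$, $m\le m'$, $s(a)\ge0$, $s(m')\ge0$ and
$\Gamma(a)=\Gamma(m')$. Suppose also that $m_c>a_c$ whenever $m'_c>m_c$. Then
$a\Rightarrow m'$.
\end{lemma}

\begin{proof}
Let $m''$ be maximal with $m\le m''\le m'$ and $a\Rightarrow m''$. Assume that
$\Delta=\{c:m''_c<m'_c\}$ is non-empty. Every color in $\Delta$ satisfies
$m_c>a_c$, so it is high and occurs in each run from $a$ to $m''$.

Let $c\in\Delta$ and $\kappa=\kappa(c)$. By maximality, no step of color $c$ is
allowed at $m''$. Therefore
\[
f_\kappa(m'')\le m''_\kappa<m'_\kappa\le f_\kappa(m').
\]
Going from $m''$ to $m'$ by unit increments, some increment increases
$f_\kappa$. Its color $d\in\Delta$ satisfies
$(d,\kappa(c))\in\Gamma(m')=\Gamma(a)$. As this holds for every $c\in\Delta$,
there are distinct colors $c_1,\dots,c_l\in\Delta$ such that
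$(c_i,\kappa(c_{i+1}))\in\Gamma(a)$ for all $i$, where $c_{l+1}=c_1$. By
\eqref{e:slack} and induction on $i$, for all $u\ge a$ and $0\le i\le l$,
\begin{equation}\label{e:cycle}
s(u+e_{c_1}+\dots+e_{c_i})\ge s(u)-\one_{\kappa(c_1)}+\one_{\kappa(c_{i+1})}.
\end{equation}

Take a run from $a$ to $m''$, and let $u$ be a vector at which it makes a step
of color $c_1$. Then $s(u)\ge\one_{\kappa(c_1)}$. By \eqref{e:cycle}, steps of
colors $c_1,\dots,c_l$ can be made from $u$, in this order. Put
$\gamma=e_{c_1}+\dots+e_{c_l}$. The case $i=l$ of \eqref{e:cycle} gives
$s(u'+\gamma)\ge s(u')$ for all $u'\ge a$. So the rest of the run, translated
by $\gamma$, is still a run. Hence $a\Rightarrow m''+\gamma$ and
$m''+\gamma\le m'$, which contradicts maximality.
\end{proof}

\begin{definition}[Certificates]
Given a sequence $m^0\le m^1\le\dots\le m^\ell=n$, let $a^i$ be its first
vector with $\Gamma(a^i)=\Gamma(m^i)$. The sequence is a \emph{certificate} if
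each pair $(m^i,m^{i+1})$ is either a step or a \emph{jump}. The latter means
that $\Gamma(m^{i+1})=\Gamma(m^i)$, that $s(m^{i+1})\ge0$, and that
$m^i_c>a^i_c$ whenever $m^{i+1}_c>m^i_c$.
\end{definition}

\begin{lemma}[Short certificates]\label{l:cert}
$m^0\Rightarrow n$ if and only if there is a certificate with
$\ell\le2(\card H+1)^3$.
\end{lemma}

\begin{proof}
Given a certificate, we show $m^0\Rightarrow a^i\Rightarrow m^i$ by induction
on $i$. After a step, $a^{i+1}$ is either $a^i$ or $m^{i+1}$, and the claim is
immediate. After a jump, $a^{i+1}=a^i$ and Lemma~\ref{l:cycle} applies.

Conversely, take a run from $m^0$ to $n$. Mark a step from $m$ to $m+e_c$ if it
changes $\Gamma$, or if $m_c=a_c$, where $a$ is the first vector of the run
with $\Gamma(a)=\Gamma(m)$. The value of $\Gamma$ changes at most $\card H^2$
times. For each value, at most $\card H$ steps are marked for the second
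reason. So fewer than $(\card H+1)^3$ steps are marked. Keep $m^0$, $n$ and
the endpoints of the marked steps. This keeps the first vector with each value
of $\Gamma$, so every maximal block of unmarked steps becomes a jump.
\end{proof}

\subsection{The translation}

The \emph{shape} of a certificate specifies $\ell$ and, for each $i<\ell$,
either the color of a step or that there is a jump. For each shape with
$\ell\le2(\card H+1)^3$, \textsf{flatten} returns the following flat problem.
Its integer variables include $v$ and $m^0,\dots,m^\ell$.
\begin{enumerate}
\item There is a \emph{main copy} of the colors $C$, with sizes $n$. For each
low set color $c$ there is a family $F_c$ of size $n_c$, whose members lie in
the main copy and satisfy $\psi_c$. The region constraints of the system are
imposed on these families, reading profiles in the main copy only.
\item The shape requires finitely many inequalities $s_\kappa(m^i)\ge\delta$,
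with $\delta\in\{0,1\}$. For each of them there is a fresh copy of $C$ with
sizes $m^i$. There is also a fresh family of size $m^i_\kappa+\delta$, whose
members lie in that copy and satisfy $\psi_\kappa$.
\item The Presburger formula fixes the sizes just mentioned and requires them
to be non-negative. It includes $\theta$ and the remaining conditions of a
certificate, which are Presburger by \eqref{e:gamma}. For each atom color $c$
it says that $n_c>0$ implies $\psi_c(0,0,v)$. For each integer kind $\kappa$ it
says, by (P3), that at least $\sum_{c\in\kappa}n_c$ integers $i$ satisfy
$\psi_\kappa(i,0,v)$.
\end{enumerate}

\begin{lemma}[Flattening]\label{l:flatten}
A colored system has a model if and only if one of these flat problems has a
solution.
\end{lemma}

\begin{proof}
A fresh family as in item 2 exists exactly when $s_\kappa(m^i)\ge\delta$. By
(C1) its members are non-empty, so it is automatically disjoint from all the
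other families.

Let $W$ be a model. List its high elements by non-decreasing rank. Each of them
is a subset of the low elements together with the earlier high ones. Suppose
these have profile $m$ and the next element has kind $\kappa$. That element and
the $m_\kappa$ earlier ones of its kind are all counted by $f_\kappa(m)$, so
$s_\kappa(m)\ge1$. Thus $m^0\Rightarrow n$, and Lemma~\ref{l:cert} gives a
short certificate. Taking $W$ as the main copy and $F_c=W_c$, we obtain a
solution of the flat problem of that shape.

Conversely, take a solution, and let $U_c$ be the classes of its main copy. By
item 3 and (C2), there is an injection $\iota$ from the points of level $0$ to
atoms and integers that respects sorts and the formulas $\psi_c$. For each low
set color choose a bijection $g:U_c\to F_c$. By (C1), the points of $g(u)$ have
lower level than $u$. So we can define
$\iota(u)=\{\iota(u'):u'\in g(u)\}$ by recursion on the level. The families
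$F_c$ are pairwise disjoint, so $g$ is injective, and by induction so is
$\iota$. The image of $\iota$ is a transitive colored set of profile $m^0$
whose elements satisfy their formulas.

By Lemma~\ref{l:cert} there is a run from $m^0$ to $n$. We extend the set along
this run. At a step of color $c$ from $m$, with $\kappa=\kappa(c)$, the current
set has $f_\kappa(m)>m_\kappa$ subsets satisfying $\psi_\kappa$. By (C2), any
of them that is already an element has kind $\kappa$. So one of them is not yet
an element, and we add it with color $c$. This preserves transitivity and the
profiles of the earlier elements. At the end we have a set $W$ of profile $n$.
Extend $\iota$ to a color-preserving bijection from the main copy to $W$. For
each low set color $c$, taking images under $\iota$ maps $F_c$ onto $W_c$.
Hence the region constraints hold in $W$.
\end{proof}

\section{Family solving (\textsf{solve\_flat})}\label{s:flat}

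\subsection{Width and approximations}

\begin{definition}[Width]
The \emph{ball} with center $Z\subseteq U$ is
$\{X\subseteq U:\card{X\sd Z}\le1\}$, where $\sd$ is symmetric difference. The
\emph{width} $w(F)$ of $F\subseteq\Pow(U)$ is the least number of balls
covering $F$.
\end{definition}

Width is monotone, subadditive, and invariant under translations
$X\mapsto X\sd X_0$. Adding one member increases it by at most one. So a family
of width at least $N$ has a subfamily of width exactly $N$.

A family $F$ has width at most $N$ if and only if it is a disjoint union of $N$
possibly empty pieces
\begin{equation}\label{e:code}
\{Z_l\sd\{u\}:u\in I_l\}\ \cup\ \{Z_l: b_l=1\},\qquad l=1,\dots,N,
\end{equation}
with $Z_l,I_l\subseteq U$ and $b_l\in\{0,1\}$. We say that the $2N$ sets
$Z_l,I_l$ \emph{describe} $F$. A permutation of $U$ that maps each describing
set to itself also maps $F$ to itself.

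\begin{definition}[Approximations]\label{d:approx}
An \emph{$N$-approximation} of a flat problem is defined like a solution,
except that for each $j$ the requirement $\card{F_j}=y_j$ is replaced by
\[
w(F_j)=N\quad\text{or}\quad\bigl(w(F_j)<N\text{ and }\card{F_j}=y_j\bigr).
\]
It is \emph{exact} if $\card{F_j}=y_j$ for all $j$.
\end{definition}

\begin{lemma}\label{l:bapa}
It is decidable whether a flat problem has an $N$-approximation, and whether it
has an exact one.
\end{lemma}

\begin{proof}
Represent each family by \eqref{e:code}. Then $X\in F$ is the \textsf{BAPA}
formula
\[
\bigvee_l\bigl((X=Z_l\land b_l=1)\lor
(\card{X\sd Z_l}=1\land X\sd Z_l\subseteq I_l)\bigr).
\]
With quantifiers over sets we can now express the disjointness of pieces and of
families, the region constraints, and the statement that some $N-1$ balls cover
$F$. Moreover, $\card F=\sum_l(\card{I_l}+b_l)$. Apply (P1).
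\end{proof}

\begin{example}
Read Example~\ref{ex:lang}(\ref{i:johnson}) as a flat problem with one color
and one family. If any two members of a family of $q$-element sets share at
least $q-1$ points, then the family lies in a single ball. So every
$2$-approximation is exact. There is none, and the formula is refuted at $N=2$,
for all $q$ and all sizes of $P$ at once.
\end{example}

\subsection{Grids}

An approximation ignores the required size of a wide family. We now show why
this is harmless in the limit.

\begin{definition}[Grids]
A \emph{grid} is a family
$Q=\{Z\sd\{u,u'\}:u\in I,\ u'\in I'\}$, where $Z,I,I'\subseteq U$ and
$I\cap I'=\emptyset$. Its \emph{side} is $\min(\card I,\card{I'})$. We say that
the three sets $Z,I,I'$ \emph{describe} $Q$.
\end{definition}

A grid of side at least $L$ has at least $L^2$ members. For a non-empty tuple
$\vec X$ put $\In(\vec X)=\bigcap_iX_i$ and
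$\Out(\vec X)=U\setminus\bigcup_iX_i$. These two sets are disjoint.

\begin{definition}[Domination]
Let $U$ be a colored set. A family $F$ \emph{$k$-dominates} a family $Q$ if for
all $1\le h\le k$ and $\vec Y\in Q^h$ there is $\vec X\in F^h$ with
\[
z(\In(\vec X))\le z(\In(\vec Y))\qquad\text{and}\qquad
z(\Out(\vec X))\le z(\Out(\vec Y)).
\]
\end{definition}

For $h=1$ this says that each member of $Q$ has the profile of a member of $F$.
The next lemma is a variant of the sunflower lemma of Erd\H{o}s and Rado
\cite{ER60}, with the same inductive proof.

\begin{lemma}\label{l:sun}
For all $t,M\ge1$ there is a number $\omega(t,M)$ with the following property.
Every family of sets of size at most $t$ whose width exceeds $\omega(t,M)$ has
members $K\cup P_1,\dots,K\cup P_M$, where $K,P_1,\dots,P_M$ are pairwise
disjoint and each $\card{P_i}\ge2$.
\end{lemma}

\begin{proof}
Put $\omega(1,M)=1$ and $\omega(t,M)=1+tM\,\omega(t-1,M)$. Suppose that $F$ has
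no such members. Its members of size at most one lie in the ball centered at
$\emptyset$, which settles $t=1$. For $t>1$, take a maximal pairwise disjoint
collection of members of size at least two. It has fewer than $M$ members, so
its union $S$ has fewer than $tM$ points. Every member of size at least two
meets $S$. For each $u\in S$, the family $\{X\setminus\{u\}:u\in X\in F\}$ has
no members of the stated form either. By induction and translation invariance,
$\{X\in F:u\in X\}$ has width at most $\omega(t-1,M)$. Hence
$w(F)\le\omega(t,M)$.
\end{proof}

\begin{lemma}[Grid lemma]\label{l:grid}
For all $d,k,L\ge1$ there is a number $\nu(d,k,L)$ with the following property.
If $U$ has at most $d$ colors, then every $F\subseteq\Pow(U)$ of width at least
$\nu(d,k,L)$ $k$-dominates a grid of side at least $L$.
\end{lemma}

\begin{proof}
We may assume $L\ge k$. By Ramsey's theorem there is $R$ such that every
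labeling of the pairs from an $R$-element set with $3^d$ labels is constant on
the pairs from some subset of size $2L+1$. Put
\[
t=2dL,\qquad M=(L+1)(t+1)^{2d},\qquad \nu(d,k,L)=R\,(\omega(t,M)+1).
\]
In each case below, every member of the grid has the profile of a member of
$F$. So it remains to check domination for $2\le h\le k$.

\smallskip
\emph{Case 1: $F$ has at least $R$ different profiles.} List $R$ members with
different profiles. Label each pair by the signs of the coordinates of the
later profile minus the earlier one. We obtain a sequence of $2L+1$ members
along which each coordinate of the profile is constant or strictly monotone.
Some coordinate $\sigma$ is not constant. Reversing the sequence if necessary,
it is increasing. Let $X'$, $Z$ and $X''$ be the first, middle and last
members. With minima and maxima taken coordinatewise,
\[
\min(z(X'),z(X''))\le z(Z)-Le_\sigma,\qquad
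\max(z(X'),z(X''))\ge z(Z)+Le_\sigma .
\]
In particular there are $L$-element sets $I\subseteq U_\sigma\cap Z$ and
$I'\subseteq U_\sigma\setminus Z$. Let $Q$ be the grid described by $Z,I,I'$.
Each member of $Q$ arises from $Z$ by removing one point of color $\sigma$ and
adding another. Hence, for $\vec Y\in Q^h$,
\begin{align*}
z(\In(\vec Y))&\ge z(Z)-he_\sigma\ge z(X'\cap X''),\\
z(\Out(\vec Y))&\ge z(U)-z(Z)-he_\sigma\ge z(U\setminus(X'\cup X'')).
\end{align*}
So $\vec X=(X',X'',\dots,X'')$ works.

\smallskip
If Case 1 does not apply, then by subadditivity there is a subfamily $F'$ of
width greater than $\omega(t,M)$ whose members all have the same profile.

\smallskip
\emph{Case 2: there are $X',X''\in F'$ and a color $\sigma$ with
$\card{(X'\setminus X'')\cap U_\sigma}\ge L$.} Since the profiles agree, also
$\card{(X''\setminus X')\cap U_\sigma}\ge L$. Take $Z=X'$,
$I=(X'\setminus X'')\cap U_\sigma$ and $I'=(X''\setminus X')\cap U_\sigma$.
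Every member $Y$ of this grid has the profile of $X'$ and satisfies
$X'\cap X''\subseteq Y\subseteq X'\cup X''$. Again
$\vec X=(X',X'',\dots,X'')$ works.

\smallskip
\emph{Case 3: otherwise.} Fix $X_0\in F'$. Then $\card{X\sd X_0}\le t$ for all
$X\in F'$. Apply Lemma~\ref{l:sun} to $\{X\sd X_0:X\in F'\}$ and translate
back. This gives a set $K$ and $M$ members $K\sd P_i$ of $F'$, where the
\emph{petals} $P_i$ are pairwise disjoint and $2\le\card{P_i}\le t$.

Call the sets $U_\sigma\cap K$ and $U_\sigma\setminus K$ \emph{cells}. By the
choice of $M$, there are $L+1$ petals, renamed $P_0,\dots,P_L$, that have the
same number of points in each cell. Put $a=z(P_0\cap K)$ and
$a'=z(P_0\setminus K)$. Choose distinct points $u_i,u'_i\in P_i$ so that all
the $u_i$ lie in one cell and all the $u'_i$ lie in one cell. Let $Q$ be
described by
\[
Z=K\sd(P_0\setminus\{u_0,u'_0\}),\qquad I=\{u_1,\dots,u_L\},\qquad
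I'=\{u'_1,\dots,u'_L\}.
\]
Each member of $Q$ has the form $K\sd P$ with $z(P\cap K)=a$ and
$z(P\setminus K)=a'$. So it has the profile of $K\sd P_0$, and for
$\vec Y\in Q^h$,
\[
z(\In(\vec Y))\ge z(K)-ha,\qquad z(\Out(\vec Y))\ge z(U\setminus K)-ha'.
\]
Take $\vec X=(K\sd P_1,\dots,K\sd P_h)$. Since $h\ge2$ and the petals are
disjoint, $\In(\vec X)=K\setminus(P_1\cup\dots\cup P_h)$ and
$\Out(\vec X)=(U\setminus K)\setminus(P_1\cup\dots\cup P_h)$. Their profiles
are exactly $z(K)-ha$ and $z(U\setminus K)-ha'$.
\end{proof}

The grid need not be a subfamily of $F$. The next lemma shows that it can
nevertheless take the place of $F$. This is where we use the restriction to
antipodal regions.

\begin{lemma}[Replacement]\label{l:replace}
Let the families $(F_j)_{j\in J}$ satisfy a set of region constraints of arity
at most $k$, and let $j_0\in J$. Refine the coloring of $U$ so that every
permutation preserving the refined colors maps each $F_j$, $j\ne j_0$, to
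itself. If $F_{j_0}$ $k$-dominates $Q$ with respect to the refined coloring,
then the constraints still hold after $F_{j_0}$ is replaced by $Q$.
\end{lemma}

\begin{proof}
Take a constraint, with sign vector $\eps$ and formula $\chi$, and a tuple from
the new families. Let $\vec Y\in Q^h$ be its entries at the positions with
index $j_0$, and let $\vec V$ be the other entries. If $h=0$ there is nothing
to prove. Otherwise $F_{j_0}$ is non-empty, by domination.

Suppose that $\eps$ has both signs on the positions with index $j_0$. Put the
same member of $F_{j_0}$ in all these positions and keep $\vec V$. For this
tuple the regions $\eps$ and $-\eps$ are both empty. So $\chi(0,0,v)$ holds,
and by monotonicity $\chi$ holds for every tuple.

Otherwise, exchanging the roles of $\eps$ and $-\eps$ if necessary, all these
signs are $+$. Let $\vec X\in F_{j_0}^h$ be given by domination. The sets
$\In(\vec X)$ and $\Out(\vec X)$ are disjoint, and so are $\In(\vec Y)$ and
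$\Out(\vec Y)$. Hence there is a permutation $\pi$ preserving the refined
colors with
\[
\pi(\In(\vec X))\subseteq\In(\vec Y),\qquad
\pi(\Out(\vec X))\subseteq\Out(\vec Y).
\]
The tuple $(\vec X,\pi^{-1}\vec V)$ comes from the original families, so it
satisfies $\chi$. Let $S$ and $S'$ be the regions of $\vec V$ selected by
$\eps$ and $-\eps$, both equal to $U$ if $\vec V$ is empty. The two regions of
$(\vec X,\pi^{-1}\vec V)$ are $\In(\vec X)\cap\pi^{-1}S$ and
$\Out(\vec X)\cap\pi^{-1}S'$. The permutation $\pi$ maps them into
$\In(\vec Y)\cap S$ and $\Out(\vec Y)\cap S'$, which are the two regions of
$(\vec Y,\vec V)$. Since $\pi$ preserves the original colors and $\chi$ is
monotone, $(\vec Y,\vec V)$ satisfies $\chi$.
\end{proof}

\section{$\SAT$ is a decision procedure for antipodal formulas}\label{s:dec}

We first show that the approximations converge.

\begin{theorem}[Convergence]\label{t:conv}
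A flat problem has a solution if and only if it has an $N$-approximation for
every $N\ge1$.
\end{theorem}

\begin{proof}
A solution gives an $N$-approximation: replace each family of width greater
than $N$ by a subfamily of width exactly $N$.

Conversely, choose an $N$-approximation for each $N$. Pass to a subsequence
along which, for every $j$, the width $w(F_j)$ is either constant or tends to
infinity. Call $j$ \emph{thin} in the first case and \emph{thick} in the
second. Let $w_0$ bound the constant widths, and discard the terms with
$N\le w_0$. In the remaining terms $\card{F_j}=y_j$ for all thin $j$. Number
the thick indices $1,\dots,r$, and let $k\ge1$ bound the arities of the
constraints.

An \emph{$L$-configuration} consists of a value of $v$ satisfying $\theta$, a
colored set $U$ of profile $n$, and families satisfying the region constraints,
such that:
\begin{itemize}
\item the thin families are pairwise disjoint, have width at most $w_0$, and
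have sizes $y_j$;
\item the thick families are grids of side at least $L$.
\end{itemize}
The grids may overlap each other and the thin families.

\smallskip
\emph{There is an $L$-configuration for every $L\ge1$.} Define $N_r,\dots,N_1$,
in this order, by
\[
N_i=\nu(d_i,k,L),\qquad
d_i=\max(1,\card D)\cdot2^{\,2w_0\card J+3r+2(N_{i+1}+\dots+N_r)} .
\]
Take a term of the subsequence with $w(F_i)\ge N_i$ for all thick $i$. Replace
each thick $F_i$ by a subfamily of width exactly $N_i$. Now treat
$i=1,\dots,r$ in turn. At stage $i$, the families $F_1,\dots,F_{i-1}$ have
already become grids. Refine the original coloring by the sets describing these
grids, the thin families, and $F_{i+1},\dots,F_r$. There are at most $d_i$
refined colors, and permutations preserving them preserve every family other
than $F_i$. By Lemmas~\ref{l:grid} and~\ref{l:replace}, $F_i$ can be replaced
by a grid of side at least $L$. After stage $r$ we have an $L$-configuration.

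\smallskip
\emph{There is a solution.} The number of sets needed to describe an
$L$-configuration does not depend on $L$. As in Lemma~\ref{l:bapa}, the set
\[
T=\{(v,L): L\ge0\text{ and there is an $L$-configuration with this value of }v\}
\]
is definable in \textsf{BAPA}. By (P1) it is Presburger-definable. The
coordinate $L$ is unbounded on $T$, so by (P2) the set $T$ contains a ray
\[
(v_0+\lambda v_1,\ L_0+\lambda L_1),\qquad\lambda\in\N,
\]
with $L_0\ge0$ and $L_1\ge1$. On this ray each grid has at least $\lambda^2$
members, whereas $\sum_jy_j$ is an affine function of $\lambda$. Fix $\lambda$
with $\lambda^2\ge\sum_jy_j$. For $i=1,\dots,r$, select $y_i$ members of the
$i$th grid, avoiding the thin families and all the members selected earlier.
The resulting families are pairwise disjoint and have the required sizes. They
satisfy the region constraints because they are subfamilies of the
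configuration.
\end{proof}

\begin{theorem}[Decidability]\label{t:dec}
$\SAT$ terminates on every antipodal $\LF$ formula, and returns true if and
only if the formula is satisfiable. In particular, satisfiability is decidable
for $\LF$ formulas without RUQ, which involve no bound on rank.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:color} and~\ref{l:flatten}, the formula is satisfiable if and
only if one of the finitely many flat problems generated has a solution. By
Lemma~\ref{l:bapa}, each iteration of \textsf{solve\_flat} is effective.

If a flat problem has a solution, then it has an $N$-approximation for every
$N$. The solution itself is an exact one as soon as $N$ is at least the width
of each of its families. So \textsf{solve\_flat} returns true. If it has no
solution, then it has no exact approximation. By Theorem~\ref{t:conv}, for some
$N$ it has no $N$-approximation at all, and \textsf{solve\_flat} returns false.
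\end{proof}

The same argument restricts the extremal functions that region constraints can
define.

\begin{corollary}[Linear or quadratic]\label{c:gap}
Fix finitely many region constraints on a single family, with integer
parameters $v$ that include the color sizes $n$, and a Presburger formula
$\theta(v)$ implying $n\ge0$. For $v$ satisfying $\theta$, let $\mathit{ex}(v)$
be the largest size of a family satisfying the constraints. Then either the
graph of $\mathit{ex}$ is Presburger-definable, or there are $v_0,v_1$ such
that $\theta(v_0+\lambda v_1)$ holds and
$\mathit{ex}(v_0+\lambda v_1)\ge\lambda^2$ for all $\lambda\in\N$.
\end{corollary}

\begin{proof}
Suppose that the widths of the families satisfying the constraints are bounded
over all such $v$. Then `some such family has size $y$' is a \textsf{BAPA}
formula, and (P1) applies. Otherwise, Lemmas~\ref{l:grid} and~\ref{l:replace}
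give grids of arbitrarily large side that satisfy the constraints. The ray is
then obtained as in Theorem~\ref{t:conv}.
\end{proof}

For example, when the size $n$ of the universe is the only parameter,
$\mathit{ex}(n)$ cannot be of order $n\log n$ or $n^{3/2}$.

\section{Every other pattern is undecidable}\label{s:undec}

For a set $\mathcal E$ of patterns, let $\LF(\mathcal E)$ consist of the
formulas in which the pattern of each RUQ is contained in a member of
$\mathcal E$.

\begin{theorem}[Dichotomy]\label{t:dich}
There is an algorithm deciding the satisfiability of the formulas of
$\LF(\mathcal E)$ if and only if every pattern in $\mathcal E$ is antipodal.
Otherwise, satisfiability is undecidable even when all rank bounds are $1$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{t:dec}. Suppose that a pattern in $\mathcal E$ is
not antipodal. Then it contains vectors $\eps,\delta\in\{+,-\}^k$ that agree at
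some position $i$ and differ at some position $j$. Exchanging them if
necessary, $\eps_i=\delta_i=\eps_j=-\delta_j$.

By Matiyasevich's theorem \cite{Mat93}, it is undecidable whether a system of
linear equations and equations $r=pq$ has a solution in $\N$. So it suffices to
express $r=pq$ using fresh set variables. The case $q=0$ is the disjunct
$q=0\land r=0$. Assume $q\ge1$.

\smallskip
\emph{The inequality $r\le pq$.} Take disjoint sets $B,B'$ of sizes $p$ and
$q$. Require $\card G=r$ and
\[
(\forall X\in G:\isset(X)\land X\subseteq B\cup B'\land
\card{X\cap B}=1\land\card{X\cap B'}=1).
\]
Such a $G$ exists if and only if $r\le pq$. This uses only a filter.

\smallskip
\emph{The inequality $pq\le r$.} Take disjoint sets $A,A'$ of atoms, both of
size $r$, and put $V=A\cup A'$. For $X\subseteq V$ let $\hat X=X$ if
$\eps_i=+$, and $\hat X=V\setminus X$ otherwise. Require that $\card F=p$ and,
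by a filter, that each $X\in F$ is a subset of $V$ with
$\card{\hat X\cap A}=\card{\hat X\cap A'}=q$.

For each position $l\notin\{i,j\}$, let $S_l$ be the union of $A$, if
$\eps_l=+$, and of $A'$, if $\delta_l=+$. Consider the RUQ of rank bound $1$ in
which $X_i$ and $X_j$ range over $F$, each other $X_l$ ranges over $\{S_l\}$,
and the body is $\card{A^\eps}\ge q\lor\card{(A')^\delta}\ge q$. By the choice
of the $S_l$, it says that for all $X,Y\in F$,
\[
\card{A\cap\hat X\cap\hat Y}\ge q\quad\text{or}\quad
\card{(A'\cap\hat X)\setminus\hat Y}\ge q .
\]
That is, if $\hat X$ and $\hat Y$ differ on $A$, then they are disjoint on
$A'$. Add a second RUQ, built in the same way with $A$ and $A'$ exchanged.

If $X\ne Y$, then $\hat X$ and $\hat Y$ differ on one of the two sets, say on
$A$. So they are disjoint on $A'$. As $q\ge1$, they then differ on $A'$, and so
they are disjoint on $A$ too. Hence the sets $\hat X$ are pairwise disjoint,
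and $pq\le r$. Conversely, if $pq\le r$, we can choose $p$ pairwise disjoint
sets $\hat X$ of the required sizes, and both RUQ hold.
\end{proof}

\begin{remark}
Three natural relaxations of Definition~\ref{d:terms} are also undecidable,
even without RUQ.
\begin{enumerate}
\item If a filter may mention an enclosing bound variable, then pairwise
disjointness is expressible, and hence so is $pq\le r$.
\item With a powerset operator, $r=pq$ becomes
$r=\card{\{X\in\Pow(B\cup B'):\card{X\cap B}=\card{X\cap B'}=1\}}$, with $B$
and $B'$ as above.
\item Suppose filters may test $x\pm q\in A$. For $q\ge1$, we have $r=pq$ if
and only if there is $A\subseteq[0,r]$ with $0\in A$, $\card A=p+1$ and
\[
(\forall x\in A:(x=r\lor x+q\in A)\land(x=0\lor x-q\in A)).
\]
\end{enumerate}
\end{remark}

\section{Related work}\label{s:related}

Zarba \cite{Zarba02}, Kuncak et al.\ \cite{KNR06} and Bansal et al.\
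\cite{BBRT18} give decision procedures for sets with cardinality. Cristi\'a and
Rossi \cite{CR23} combine Zarba's procedure with set unification over
hereditarily finite sets. Our colors are the Venn regions used in these works,
enriched with information about the members of each object. \textsf{BAPA}
quantifies over all subsets of its universe, but it has no variables for
families and cannot count sets.

Cristi\'a and Rossi have also developed restricted intensional sets without
cardinality \cite{CR21}. In their theory of arrays \cite{CR25}, RUQ are
combined with cardinality, and the bound variables stand for integers,
ur-elements or pairs. Alberti et al.\ \cite{AGP17} count sets of array indices
defined by arithmetic conditions. Mohamed et al.\ \cite{MFRTBC25} decide a
theory of finite relations with a filter operator. Their decidable fragment
excludes set terms from filters, and they leave nested set sorts to future
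work. These languages have pairs or arrays, which $\LF$ does not provide as
primitives, so our results do not subsume theirs.

Berkovits et al.\ \cite{BLLPS19} define a language of threshold intersection
properties for distributed protocols. Its quantifiers range over all the sets
that meet a threshold, which is why it translates directly into \textsf{BAPA}.
In $\LF$ the families are unknowns and their sizes enter the arithmetic.
Description logics with local and global cardinality constraints \cite{BBR20}
allow nested counting similar to our filters. In their models, different
individuals may have the same successors. Extensionality forbids this, and it
is the source of the binomial bounds of Section~\ref{s:flatten}.

In Computable Set Theory, Cantone and Nicolosi-Asmundo \cite{CN15} decide a
three-sorted fragment with restricted quantifiers, which expresses constant
bounds on the sizes of members. Reductions from Hilbert's tenth problem to set
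theories with cardinality go back to Cantone et al.\ \cite{CCP90}. Cantone and
Ursino \cite{CU17} use disjoint unions and partitions in such reductions.
Section~\ref{s:undec} follows this scheme. What it adds is that any one
non-antipodal pattern is enough.

Several of our tools have known ancestors. The idea that a quadratic capacity
eventually meets a linear demand appears in work on nonlinear inequalities
arising from set constraints \cite{AKW95,GMWK02}. Our runs are a binomial
analogue of the nonlinear reachability problem of Aiken et al.\ \cite{AKW95}.
Inserting cycles into a run is the technique behind the description of
reachability in communication-free Petri nets \cite{Esparza97}. The use of
sunflowers for intersection problems is the delta-system method
\cite{ER60,DEF78}. To our knowledge, the replacement of an arbitrary wide
family by a grid, the resulting convergence theorem, and the dichotomy are new.

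\section{Concluding Remarks}\label{s:concl}

We have shown that hereditarily finite hybrid sets with cardinality remain
decidable when one-variable filters can measure the members of a set at any
depth. For rank-bounded RUQ over several sets, we have shown that the antipodal
patterns are exactly those that preserve decidability.

The procedure has not been implemented. Unlike the solver of \cite{CR23}, it
does not return a finite representation of all solutions. Its termination proof
passes to a subsequence, and we have not derived a complexity bound. We also do
not know whether the rank bound in antipodal RUQ can be removed. The obstacle
is that a grid might then have to be built from earlier members of the very
family it replaces.

\appendix

\section{Proof of Lemma~\ref{l:color}}\label{app}

Let $\rho$ be the largest rank bound in $\Psi$, or $1$ if there is none. Let
$\phi^1,\dots,\phi^s$ be the filters of all the intensional sets occurring in
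$\Psi$, at any depth. A \emph{pre-color} $c$ specifies a sort, a level
compatible with it, a subset $\mathcal A_c$ of the set variables of $\Psi$, and
a subset $\mathcal T_c$ of $\{1,\dots,s\}$. Let $v$ consist of the integer
variables of $\Psi$ and a variable $n_c$ for each pre-color.

Let $W$ be a finite transitive set, partitioned by pre-colors in a way that
respects sorts, with $z(W)=n$. We define the \emph{formal reading} of terms. A
set variable $A$ is read as $\bigcup\{W_c:A\in\mathcal A_c\}$. An intensional
set $\{y\in S:\phi^l\}$ is read as $S\cap\bigcup\{W_c:l\in\mathcal T_c\}$. The
other symbols keep their meaning.

Under this reading, a set term evaluated at $x\in W$ is a Boolean combination
of $x$ and of classes of $W$. Its part in the class $W_d$ has $0$, $z_d(x)$,
$n_d-z_d(x)$ or $n_d$ elements, and the alternative can be computed from the
term and $d$. The atoms $x\in A$, $\isset(x)$ and $\isint(x)$ are determined by
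the pre-color of $x$. So, for $x\in W_c$, the formal reading of $\phi^l$ is a
computable Presburger formula $\phi^l_c(\mathit{val}(x),z(x),v)$. Let $\psi_c$
be
\[
\bigwedge_{l\in\mathcal T_c}\phi^l_c\ \land
\bigwedge_{l\notin\mathcal T_c}\lnot\phi^l_c ,
\]
conjoined with the equation in (C1) when $c$ is of sort set. Let $\theta(v)$ be
the formal reading of the global filters of $\Psi$.

Every global set term is formally a union of classes. Consider an RUQ with rank
bound $\rho'$ and pattern contained in $\{\eps,-\eps\}$. Add a region
constraint for each tuple $(c_1,\dots,c_k)$ of set pre-colors of level at most
$\rho'$ such that the class of $c_i$ is one of those forming the $i$th domain.
Its formula is obtained from the body of the RUQ by reading the right-hand
sides formally, and by replacing $\card{B^\eps}$ with $\sum_d\alpha_d$ and
$\card{B^{-\eps}}$ with $\sum_d\beta_d$. Here $d$ runs over the classes forming
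$B$. The coefficients are non-negative and only $\land$ and $\lor$ are used, so
this formula is monotone.

Suppose that $\Psi$ has a solution. Let $W$ be the least transitive set that
includes the values of its set variables. Give each element the pre-color
recording its sort, its rank truncated at $\rho+1$, the set variables
containing it, and the filters it satisfies. Then the formal and true readings
agree, and we have a model.

Conversely, given a model, assign to each set variable its formal reading. By
induction on the nesting of filters, the two readings agree. Indeed, if they
agree on the subterms of $\phi^l$, then $\psi_c$ ensures that an element of
$W_c$ satisfies $\phi^l$ exactly when $l\in\mathcal T_c$. Levels are truncated
ranks by (C1), so the region constraints express the RUQ. Hence $\Psi$ holds.

It remains to obtain (C2). Split each pre-color $c$ into colors $(c,\Theta)$,
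where $\Theta$ is a set of pre-colors of the same sort as $c$ with
$c\in\Theta$. The formula of $(c,\Theta)$ is
$\bigwedge_{d\in\Theta}\psi_d\land\bigwedge_{d\notin\Theta}\lnot\psi_d$, with
$d$ ranging over the pre-colors of that sort. Replace each old coordinate of
$n$, $z$, $\alpha$ and $\beta$ by the sum of the corresponding new ones. Copy
each region constraint for all the refinements of its indices. Every model
refines uniquely, and every refined model gives a model by forgetting $\Theta$.
Let a kind consist of the colors with the same $\Theta$ and the same level.
Within a sort, formulas with different $\Theta$ are jointly unsatisfiable. If
two kinds share $\Theta$, then $\Theta$ contains set pre-colors of different
levels, and their common formula is unsatisfiable by (C1). \qed

\begin{thebibliography}{99}

\bibitem{AKW95} A.~Aiken, D.~Kozen and E.~Wimmers. Decidability of systems of
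set constraints with negative constraints. \emph{Information and Computation}
122(1), 1995.

\bibitem{AGP17} F.~Alberti, S.~Ghilardi and E.~Pagani. Cardinality constraints
for arrays (decidability results and applications). \emph{Formal Methods in
System Design} 51(3), 2017.

\bibitem{BBR20} F.~Baader, B.~Bednarczyk and S.~Rudolph. Satisfiability and
query answering in description logics with global and local cardinality
constraints. In \emph{ECAI}, 2020.

\bibitem{BBRT18} K.~Bansal, C.~Barrett, A.~Reynolds and C.~Tinelli. Reasoning
with finite sets and cardinality constraints in SMT. \emph{Logical Methods in
Computer Science} 14(4), 2018.

\bibitem{BLLPS19} I.~Berkovits, M.~Lazi\'c, G.~Losa, O.~Padon and S.~Shoham.
Verification of threshold-based distributed algorithms by decomposition to
decidable logics. In \emph{CAV}, 2019.

\bibitem{CCP90} D.~Cantone, V.~Cutello and A.~Policriti. Set-theoretic
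reductions of Hilbert's tenth problem. In \emph{CSL '89}, LNCS 440, 1990.

\bibitem{CN15} D.~Cantone and M.~Nicolosi-Asmundo. The decision problem for a
three-sorted fragment of set theory with restricted quantification and finite
enumerations. arXiv:1506.01476, 2015.

\bibitem{CU17} D.~Cantone and P.~Ursino. Two dichotomy theorems.
arXiv:1703.04648, 2017.

\bibitem{CR21} M.~Cristi\'a and G.~Rossi. Automated reasoning with restricted
intensional sets. \emph{Journal of Automated Reasoning} 65(6), 2021.

\bibitem{CR23} M.~Cristi\'a and G.~Rossi. Integrating cardinality constraints
into constraint logic programming with sets. \emph{Theory and Practice of Logic
Programming} 23(2), 2023.

\bibitem{CR25} M.~Cristi\'a and G.~Rossi. Encoding and reasoning about arrays
in constraint logic programming with sets. arXiv:2508.11447, 2025.

\bibitem{DEF78} M.~Deza, P.~Erd\H{o}s and P.~Frankl. Intersection properties of
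systems of finite sets. \emph{Proceedings of the London Mathematical Society}
36, 1978.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of
sets. \emph{Journal of the London Mathematical Society} 35, 1960.

\bibitem{Esparza97} J.~Esparza. Petri nets, commutative context-free grammars,
and basic parallel processes. \emph{Fundamenta Informaticae} 31(1), 1997.

\bibitem{FV59} S.~Feferman and R.~L.~Vaught. The first order properties of
products of algebraic systems. \emph{Fundamenta Mathematicae} 47, 1959.

\bibitem{GS66} S.~Ginsburg and E.~H.~Spanier. Semigroups, Presburger formulas,
and languages. \emph{Pacific Journal of Mathematics} 16(2), 1966.

\bibitem{GMWK02} R.~Givan, D.~McAllester, C.~Witty and D.~Kozen. Tarskian set
constraints. \emph{Information and Computation} 174(2), 2002.

\bibitem{KNR06} V.~Kuncak, H.~H.~Nguyen and M.~Rinard. Deciding Boolean algebra
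with Presburger arithmetic. \emph{Journal of Automated Reasoning} 36(3), 2006.

\bibitem{MR98} D.~Malkhi and M.~Reiter. Byzantine quorum systems.
\emph{Distributed Computing} 11(4), 1998.

\bibitem{Mat93} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.

\bibitem{MFRTBC25} M.~Mohamed, N.~Feng, A.~Reynolds, C.~Tinelli, C.~Barrett and
M.~Chechik. Solving set constraints with comprehensions and bounded
quantifiers. arXiv:2508.08496, 2025.

\bibitem{Schweikardt05} N.~Schweikardt. Arithmetic, first-order logic, and
counting quantifiers. \emph{ACM Transactions on Computational Logic} 6(3),
2005.

\bibitem{Zarba02} C.~G.~Zarba. Combining sets with integers. In \emph{FroCoS},
LNCS 2309, 2002.

\end{thebibliography}

\end{document}
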